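# Reflections Suffice: A Short Proof of the Performance Gains of Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For well-specified logistic regression with inputs uniform on a sphere, Mussmann and Dasgupta (2022) proved that active learning keeps the $1/n$ rate of random sampling but gains a factor of the Bayes error. We give a short, self-contained proof of all four of their bounds, for the same algorithms, with better constants and weaker hypotheses. The main step is to compare the true weights with their reflection in the hyperplane orthogonal to the test point. This turns both lower bounds into tests between two hypotheses, with no packing, no Fano inequality, and no reduction from classifiers to weights. The same argument confirms their conjecture that non-adaptive designs have the rate of random sampling. Our random sampling upper bound also removes their factor of $\log d$.

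## 1. Introduction

An active learner chooses which points to label, and one would like to know how much this choice is worth. Mussmann & Dasgupta (2022), henceforth MD, answered the question for logistic regression on a sphere in $\mathbb R^d$. With $n$ labels, the expected excess error is about $d/n$ under random sampling and about $\mathrm{err}^*d/n$ under adaptive sampling, where $\mathrm{err}^*$ is the Bayes error. Their result consists of the four bounds in Table 1, proved through 36 auxiliary statements. We derive all four from seven short lemmas.

*Table 1. Bounds on the expected excess error for large $n$. The upper bounds assume a sufficiently strong signal.*

| Sampling | Bound | MD | This paper |
|---|---|---|---|
| Adaptive | Lower | $\mathrm{err}^*d/(250000\,n)$ | $\mathrm{err}^*(d-1)/(48\,n)$ |
| Adaptive | Upper | $26001\,\mathrm{err}^*d/n$ | $288\,\mathrm{err}^*d/n$ |
| Random | Lower | $d/(22000000\,n)$ | $(d-1)/(96\,n)$ |
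| Random | Upper | $240000\,d\log(d)/n$ | $25\,d/n$ |

The lower bounds come from a symmetry. Give the true weights a uniformly random direction, draw a test point $x$, and reflect the weights in $x^\perp$. The two weight vectors are equally likely, they call for opposite predictions at $x$, and they charge the same amount for a mistake there. When $x$ is near the decision boundary they are too close for the data to distinguish. Integrating over such $x$ gives both bounds, including the factor of $d$.

The upper bounds keep the outline used by MD: localize the maximum likelihood estimator (MLE) by convexity, then run a stochastic gradient recursion. We shorten it by using concentration only to place the MLE in a ball of constant radius. The rate then comes from an exact second moment, and the same ball initializes the adaptive algorithm.

Our contributions are:

- A two-point proof of both lower bounds, valid for every $n\ge1$ and $d\ge3$.
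- An extension of the random sampling lower bound to all non-adaptive designs, at no extra cost.
- Short proofs of both upper bounds, which now match the lower bounds up to universal constants.

Beyond elementary calculus, probability and convexity, we use only Pinsker's inequality and the chain rule for relative entropy. Section 2 discusses earlier work, Section 3 fixes the setting, and Section 4 states the results. Sections 5 and 6 discuss them and conclude. The appendix contains the proofs.

## 2. Related work

Lower bounds for active learning over Tsybakov noise classes appear in Castro & Nowak (2007), Hanneke & Yang (2015), and Wang & Singh (2016). MD obtain theirs within the logistic model itself. They build a hypercube of weight vectors, round an arbitrary classifier to a vertex, bound the excess error below by an angle, and apply an approximate-recovery Fano inequality with estimates of mutual information.

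For Gaussian inputs and random sampling, Hsu & Mazumdar (2024) give a short Fano-type lower bound for estimating the direction of the weights. It does not cover adaptive queries or arbitrary classifiers. We borrow two devices from them: the Bregman form of the divergence between labels, and the cancellation of label-independent terms for weights of equal norm. Chen & Mazumdar (2026) use a two-point argument for the norm of the weights and rely on Hsu and Mazumdar for the direction. Fu & Ning (2026) study active parameter estimation with imbalanced classes, with bounds that match up to logarithmic factors.

Our lower bound is a relative of the lemma of Assouad (1983), which pairs hypotheses that differ in one coordinate. Averaging divergences over such pairs to control adaptive measurements is an idea used by Arias-Castro et al. (2013). The step we have not seen elsewhere is to let the test point define the pairing. It has two advantages:

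- The excess error is already an average over test points, so it needs no comparison with a distance between weights.
- The prior is rotation invariant, so every fixed query behaves like a random one.

For the MLE, Chardon et al. (2024) prove sharp finite-sample bounds on the logistic risk for Gaussian inputs, with no $\log d$. They extend these to regular designs at the price of logarithms of the signal strength. Their analysis is much longer than ours and reaches much smaller sample sizes.

The ingredients of our upper bounds are known. They are convex localization, the self-concordance of the logistic loss (Bach, 2010), a vector Hoeffding inequality (Pinelis, 1994), and the stochastic gradient recursion (Rakhlin et al., 2012) that MD also use. Lemma 4.2 uses the identity behind the averaging algorithm of Servedio (1999).

## 3. Setting

Let $d\ge3$ and $k=d-1$. The input $x$ is uniform on the sphere of radius $r$ in $\mathbb R^d$. The label $y\in\{-1,1\}$ satisfies $\Pr(y\mid x)=\sigma(y\,w^*\cdot x)$, where $\sigma(a)=1/(1+e^{-a})$. We write $w^*=Mu$ with $M>0$ and $\|u\|=1$.

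The rescaling $(x,w)\mapsto(x/r,rw)$ preserves the model and both algorithms of MD. **We therefore take $r=1$.** For another radius, replace $M$ by $Mr$ in every bound.

A classifier $f$ has error $\mathrm{err}(f)=\Pr(f(x)\ne y)$. We identify a vector $w$ with the classifier $\operatorname{sign}(w\cdot x)$, so that $\mathrm{err}^*=\mathrm{err}(w^*)$. Since $2\sigma(a)-1=\tanh(a/2)$, the excess error is

$$
\mathcal E(f):=\mathrm{err}(f)-\mathrm{err}^*
=\mathbb E_x\Big[\tanh\big(M|u\cdot x|/2\big)\,\mathbf 1[f(x)\ne\operatorname{sign}(u\cdot x)]\Big]. \tag{1}
$$

An algorithm obtains labels at $n$ points $x_1,\dots,x_n$ of the sphere and returns any measurable classifier $\hat f$. It may be randomized. An *adaptive* algorithm may use earlier labels to choose each point, while a *non-adaptive* algorithm chooses all its points before seeing any label. *Random sampling* is the non-adaptive choice of independent uniform points.

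## 4. Results

Let $p$ be the density of $s=u\cdot x$ for uniform $x$, and put

$$
p_0=p(0),\qquad \gamma=\min\{1,M^2/k\}.
$$

We never need to evaluate $p_0$, because it cancels from the final bounds. Our four theorems carry the same numbers as their counterparts in MD.

### 4.1. Bayes error

Labels are noisy mainly in the band $|s|\le1/M$. When the signal is strong, this band has probability of order $p_0/M$.

**Lemma 4.1.** *We have $\mathrm{err}^*\le2p_0/M$. If $M^2\ge k$, then also $\mathrm{err}^*\ge p_0/(4M)$.*

### 4.2. Excess error and angle

We need only an upper bound on the excess error of a linear classifier.

**Lemma 4.2.** *For every unit vector $v$,*

$$
\mathcal E(v)\le\frac{p_0M}{4k}\,\|v-u\|^2.
$$

Both lemmas are proved in Appendix A. If the angle $\theta$ between $v$ and $u$ is at most $\pi/2$, then

$$
\|v-u\|^2=2-2\cos\theta\le2\sin^2\theta. \tag{2}
$$

### 4.3. Two-point testing tools

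Pinsker's inequality (Cover & Thomas, 2006) says that, for probability laws $P,P'$ and any event $E$,

$$
P(E)+P'(E^c)\ge1-\sqrt{\mathrm{KL}(P\|P')/2}. \tag{3}
$$

Let $\Phi(a)=\log(2\cosh(a/2))$, so that $-\log\sigma(ya)=\Phi(a)-ya/2$. If $y$ has logit $a$, then $y/2$ has mean $\Phi'(a)=\frac12\tanh(a/2)$ and variance $\psi(a):=\Phi''(a)=\sigma(a)\sigma(-a)\le\frac14$. The divergence between labels with logits $a$ and $b$ is therefore

$$
\mathrm{kl}(a,b)=\Phi(b)-\Phi(a)+\Phi'(a)(a-b)\le(a-b)^2/8. \tag{4}
$$

Fix an algorithm. Let $P_u$ be the law of its transcript (random seed, queries and labels) when $w^*=Mu$. The rule for choosing queries does not depend on $u$, so the chain rule gives

$$
\mathrm{KL}(P_u\|P_{u'})=\sum_{i=1}^n\mathbb E_{P_u}\,\mathrm{kl}(Mu\cdot x_i,\;Mu'\cdot x_i). \tag{5}
$$

### 4.4. Lower bounds

Draw the direction $u$ and a test point $x$ independently and uniformly from the sphere. Define

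$$
s=u\cdot x,\qquad u'=u-2sx,\qquad K(s)=\mathbb E\big[\mathrm{KL}(P_u\|P_{u'})\mid s\big].
$$

Thus $u'$ is the reflection of $u$ in $x^\perp$, and $K(s)$ measures how well the algorithm distinguishes the two at margin $s$.

**Lemma 4.3 (Reflection).** *Let $0<\tau\le\sqrt\gamma/M$. If $K(s)\le\frac12$ for $|s|\le\tau$, then some $w^*$ of norm $M$ has*

$$
\mathbb E\,\mathcal E(\hat f)\ge p_0M\tau^2/24.
$$

On this range of $s$, we show that $K(s)\le nM^2s^2/(2k)$ for every algorithm and $K(s)\le2np_0Ms^2/k$ for every non-adaptive one. The ratio of these bounds is $4p_0/M$, which is where the Bayes error enters.

**Theorem 4.4.** *Let $d\ge3$, $M>0$ and $n\ge1$. For every adaptive algorithm, some $w^*$ of norm $M$ has*

$$
\mathbb E\,\mathcal E(\hat f)\ge\frac{\mathrm{err}^*}{48}\min\Big\{\frac{d-1}n,\ \gamma\Big\}.
$$

**Theorem 4.5.** *Let $d\ge3$, $M>0$ and $n\ge1$. For every non-adaptive algorithm, and in particular under random sampling, some $w^*$ of norm $M$ has*

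$$
\mathbb E\,\mathcal E(\hat f)\ge\frac1{96}\min\Big\{\frac{d-1}n,\ \gamma\,\mathrm{err}^*\Big\}.
$$

The lemma is proved in Appendix B and the theorems in Appendices C and D.

These statements cover the explicit sample sizes in the appendix of MD. For adaptive sampling, MD assume $n\ge k^2\max\{1,M^{-2}\}/64$. Then $\gamma\ge k/(64n)$, and our bound is at least $\mathrm{err}^*k/(3072n)$. For random sampling they assume $n\,\mathrm{err}^*\ge k^2\max\{1,M^{-2}\}/2816$, and our bound is then at least $k/(270336n)$. Both exceed the bounds of MD in Table 1.

### 4.5. Algorithms for upper bounds

We analyze the two algorithms of MD without modification. If an algorithm is undefined on a sample, its output may be arbitrary.

#### 4.5.1. Random sampling

The MLE is the minimizer over $\mathbb R^d$ of

$$
\hat L(w)=\frac1n\sum_{i=1}^n\big[\Phi(w\cdot x_i)-y_i\,w\cdot x_i/2\big].
$$

#### 4.5.2. Adaptive sampling

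The following is Algorithm 1 of MD, with its gradient and step size substituted. The budget $n$ is even.

> **Algorithm 1.**
> 1. Compute the MLE $w_{\rm random}$ from $n/2$ random samples.
> 2. Put $w_1=\frac23w_{\rm random}$, $R=\|w_1\|$ and $\theta_{\max}=\min\{\pi/4,\,1/(3R)\}$. Let $\mathcal W$ be the intersection of the ball $\|w\|\le R$ with the closed convex cone $\angle(w,w_1)\le\theta_{\max}$.
> 3. For $t=1,\dots,n/2$, query a uniform unit vector $x_t\perp w_t$, observe $y_t$, and let $w_{t+1}$ be the Euclidean projection of $w_t+(6k/t)\,y_tx_t$ onto $\mathcal W$.
> 4. Return $w_{n/2+1}$.

### 4.6. Upper bounds

**Theorem 4.6.** *Let $d\ge3$, $M^2\ge d-1$ and $n\ge2\cdot10^5M^6\log(4n)$. The MLE $\hat w$ from $n$ random samples satisfies*

$$
\mathbb E\,\mathcal E(\hat w)\le25\,\frac dn.
$$

**Theorem 4.7.** *Let $d\ge3$, $M^2\ge d-1$ and $n\ge4\cdot10^5M^6\log(4n/\mathrm{err}^*)$. The output $\hat w$ of Algorithm 1 satisfies*

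$$
\mathbb E\,\mathcal E(\hat w)\le288\,\mathrm{err}^*\frac dn.
$$

The proofs are in Appendices E and F.

Again the hypotheses of MD imply ours. They assume $M^2\ge144k$, so their quantity $N=1.6\cdot10^6M^9d/k^{3/2}$ is at least $1.6\cdot10^6M^6$. For Algorithm 1 they require $n\ge N\log(4n/\mathrm{err}^*)$. For the MLE they require $n\ge N^2$, which gives $n\ge N\sqrt n\ge\frac N2\log(4n)$.

## 5. Discussion

Suppose that $M^2\ge d-1$ and that $n$ is large. The minimax excess error over $\|w^*\|=M$ is then of order $d/n$ for random sampling and $\mathrm{err}^*d/n$ for adaptive sampling. The saving in labels is thus of order $1/\mathrm{err}^*$, closing the $\log d$ gap left by MD. That the logarithm is unnecessary agrees with classical asymptotics and with Chardon et al. (2024).

MD conjectured that non-adaptive experimental design has the same rate as random sampling, and suggested symmetry as one possible approach. Theorems 4.5 and 4.6 prove this in the minimax sense, in the regime above.

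We have not optimized the constants or the sample sizes required by the upper bounds. The results for Gaussian inputs suggest that $M^6$ is far from necessary.

## 6. Conclusion

Predicting the label of a point $x$ requires distinguishing the true weights from their reflection in $x^\perp$. An adaptive learner can place each query in the noisy band, where labels are informative, while a fixed query lands there with probability of order $\mathrm{err}^*$. This comparison yields both lower bounds, and the MLE and uncertainty sampling attain them.

# Appendix

Appendix A treats the sphere, Appendices B–D the lower bounds, and Appendices E–F the upper bounds.

## A. General sphere lemmas

Fix a unit vector $u$ and let $x$ be uniform. The density of $s=u\cdot x$ is $p(s)=p_0(1-s^2)^{k/2-1}$ on $[-1,1]$. Given $s$, the vector $x-su$ is uniform on the sphere of radius $\sqrt{1-s^2}$ in the $k$-dimensional space $u^\perp$. Hence

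$$
\mathbb E[x\mid s]=su,\qquad
\mathbb E[xx^\top\mid s]=s^2uu^\top+\frac{1-s^2}{k}(I-uu^\top). \tag{6}
$$

We also record that, by concavity and $\tanh1>2/3$,

$$
\tanh(a/2)\ge a/3\qquad(0\le a\le2). \tag{7}
$$

**Lemma A.1.** *We have $p\le p_0$, $p_0\ge\frac12$ and $\mathbb E|s|=2p_0/k$. If $s^2\le1/k$, then $p(s)\ge(1-s^2)p(s)\ge p_0/2$.*

*Proof.* Since $k\ge2$, we have $p\le p_0$ and so $1\le2p_0$. Next, $\mathbb E|s|=2p_0\int_0^1s(1-s^2)^{k/2-1}ds=2p_0/k$. The last claim follows from Bernoulli's inequality $(1-s^2)^{k/2}\ge1-ks^2/2$. ∎

**Proof of Lemma 4.1.** We have

$$
\mathrm{err}^*=\mathbb E\,\sigma(-M|s|)\le2p_0\int_0^\infty e^{-Ms}ds=\frac{2p_0}M.
$$

If $M^2\ge k$, then on the interval $|s|\le1/M$ we have $p(s)\ge p_0/2$ and $\sigma(-M|s|)\ge\sigma(-1)>\frac14$. This interval contributes at least $p_0/(4M)$. ∎

**Proof of Lemma 4.2.** By (6) and Lemma A.1, $\mathbb E[x\operatorname{sign}(v\cdot x)]=(2p_0/k)\,v$ for every unit vector $v$. Using $\tanh a\le a$ in (1),

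$$
\mathcal E(v)\le\frac M4\,\mathbb E\big[(u\cdot x)\big(\operatorname{sign}(u\cdot x)-\operatorname{sign}(v\cdot x)\big)\big]
=\frac{p_0M}{2k}(1-u\cdot v)=\frac{p_0M}{4k}\|v-u\|^2.\qquad∎
$$

## B. Lower bound setup

**Proof of Lemma 4.3.** Put $h(s)=\tanh(M|s|/2)$ and $e(u,x)=P_u\big(\hat f(x)\ne\operatorname{sign}(u\cdot x)\big)$. By (1), the expected excess error averaged over $u$ is

$$
\bar{\mathcal E}=\mathbb E[h(s)\,e(u,x)].
$$

For fixed $x$, the map $u\mapsto u'$ is orthogonal and sends $s$ to $-s$. So $(u',x)$ has the same law as $(u,x)$, and

$$
2\bar{\mathcal E}=\mathbb E\big[h(s)\big(e(u,x)+e(u',x)\big)\big].
$$

When $s\ne0$, the events defining $e(u,x)$ and $e(u',x)$ are complementary. By (3) and Jensen's inequality, for $0<|s|\le\tau$,

$$
\mathbb E\big[e(u,x)+e(u',x)\mid s\big]\ge1-\sqrt{K(s)/2}\ge\tfrac12.
$$

Since $\tau^2\le\min\{1/M^2,1/k\}$, inequality (7) and Lemma A.1 give

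$$
\bar{\mathcal E}\ge\frac14\int_{-\tau}^{\tau}h(s)p(s)\,ds
\ge\frac14\int_{-\tau}^{\tau}\frac{M|s|}3\cdot\frac{p_0}2\,ds=\frac{p_0M\tau^2}{24}.
$$

Some direction $u$ has expected excess error at least the average. ∎

## C. Adaptive lower bound

**Proof of Theorem 4.4.** Since $u-u'=2sx$, equations (4) and (5) give

$$
K(s)\le\frac{M^2s^2}2\sum_{i=1}^n\mathbb E\big[(x\cdot x_i)^2\mid s\big],
$$

where the queries are generated under $P_u$. Given $u$, the queries are independent of the test point $x$, so (6) remains valid after conditioning on them. For $s^2\le1/k$, the matrix in (6) has all eigenvalues at most $1/k$. Thus $\mathbb E[(x\cdot x_i)^2\mid u,s,x_i]\le1/k$, and

$$
K(s)\le\frac{nM^2s^2}{2k}\qquad(s^2\le1/k).
$$

Lemma 4.3 therefore applies with $\tau^2=M^{-2}\min\{k/n,\gamma\}$. It gives the lower bound $\frac{p_0}{24M}\min\{k/n,\gamma\}$, and $p_0/M\ge\mathrm{err}^*/2$ by Lemma 4.1. ∎

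## D. Random sampling lower bound

**Proof of Theorem 4.5.** Now the queries are independent of $(u,x)$. Condition on them, fix $i$, and put $a=Mu\cdot x_i$ and $b=Mu'\cdot x_i$.

By rotation invariance, $u$ is independent of $s$. Since $(u',-s)$ has the same law as $(u,s)$, both $u$ and $u'$ are uniform given $s$. Hence $\mathbb E[\Phi(b)-\Phi(a)\mid s]=0$.

Also $a-b=2Ms\,(x\cdot x_i)$, so (6) gives $\mathbb E[a-b\mid u,s]=2s^2a$. The identity in (4), the bound $|\Phi'|\le\frac12$ and Lemma A.1 now yield

$$
\mathbb E[\mathrm{kl}(a,b)\mid s]=2s^2\,\mathbb E[a\,\Phi'(a)]\le s^2\,\mathbb E|a|=\frac{2p_0Ms^2}k.
$$

By (5), $K(s)\le2np_0Ms^2/k$. Lemma 4.3 therefore applies with $\tau^2=\min\{k/(4np_0M),\,\gamma/M^2\}$. It gives the lower bound $\min\{k/(96n),\,p_0\gamma/(24M)\}$, and again $p_0/M\ge\mathrm{err}^*/2$. ∎

## E. Random sampling upper bound

From now on $u$ is fixed and $M^2\ge k$. Define

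$$
g=\nabla\hat L(w^*),\qquad H=\nabla^2\hat L(w^*),\qquad Q=\mathbb E[\psi(w^*\cdot x)\,xx^\top].
$$

The gradient $g$ is the average of the independent vectors $(\Phi'(w^*\cdot x_i)-y_i/2)\,x_i$. These have norm at most $1$, mean zero and covariance $Q$. The Hessian $H$ is the average of the matrices $\psi(w^*\cdot x_i)\,x_ix_i^\top$, which have mean $Q$ and Frobenius norm at most $\frac14$.

For a vector $\Delta$, let $\Delta_\perp$ denote its component orthogonal to $u$.

### E.1. Bounds on Q

**Lemma E.1.** *We have $Q\succeq\lambda I$ with $\lambda=1/(36M^3)$, and $\Delta^\top Q\Delta\ge\frac{p_0}{6kM}\|\Delta_\perp\|^2$ for all $\Delta$.*

*Proof.* By (6), $Q=Q_1uu^\top+Q_2(I-uu^\top)$, with $Q_1,Q_2$ as below. Restrict each expectation to $|s|\le1/M$, where $\psi(Ms)\ge\psi(1)>\frac16$, and apply Lemma A.1:

$$
Q_1=\mathbb E[\psi(Ms)s^2]\ge\frac{p_0}{18M^3},\qquad
Q_2=\frac{\mathbb E[\psi(Ms)(1-s^2)]}k\ge\frac{p_0}{6kM}.
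$$

Both are at least $\lambda$, because $p_0\ge\frac12$ and $k\le M^2$. ∎

### E.2. Concentration

The next lemma is a special case of an inequality of Pinelis (1994). We include a proof.

**Lemma E.2.** *Let $\xi_1,\dots,\xi_n$ be independent mean-zero vectors of norm at most $1$ in a Euclidean space. For $\varepsilon>0$,*

$$
\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge n\varepsilon\Big)\le2e^{-n\varepsilon^2/2}.
$$

*Proof.* For a fixed vector $z$ of norm $a$, we have $\|z+\xi_i\|^2\le a^2+1+2z\cdot\xi_i$. The right side lies in $[(a-1)^2,(a+1)^2]$, and its mean is the midpoint. The function $q\mapsto\cosh(\varepsilon\sqrt q)$ is increasing and convex, as its power series shows. Hence

$$
\mathbb E\cosh(\varepsilon\|z+\xi_i\|)\le\frac{\cosh(\varepsilon(a-1))+\cosh(\varepsilon(a+1))}2=\cosh(\varepsilon a)\cosh\varepsilon.
$$

By induction, $\mathbb E\cosh(\varepsilon\|\sum_i\xi_i\|)\le(\cosh\varepsilon)^n\le e^{n\varepsilon^2/2}$. Apply Markov's inequality with $\cosh(n\varepsilon^2)\ge e^{n\varepsilon^2}/2$. ∎

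### E.3. Main argument

**Lemma E.3.** *Outside an event of probability at most $\delta_n:=4\exp\big(-n/(2\cdot10^5M^6)\big)$, the MLE $\hat w$ exists and is unique, and $\Delta=\hat w-w^*$ satisfies*

$$
\|\Delta\|<\tfrac14,\qquad \Delta^\top Q\Delta\le4\,g^\top Q^{-1}g.
$$

*Proof.* By Lemma E.2, we have $\|g\|<\lambda/8$ and $\|H-Q\|_F<\lambda/8$ except with probability at most $4e^{-n\lambda^2/128}\le\delta_n$. Assume both, so that $H\succeq\frac78Q$.

Since $|(\log\psi)'|\le1$, every $\Delta$ with $\|\Delta\|\le\frac14$ has $\nabla^2\hat L(w^*+\Delta)\succeq e^{-1/4}H\succeq Q/2$. Integrating along the segment from $w^*$ gives

$$
\Delta\cdot\nabla\hat L(w^*+\Delta)\ge g\cdot\Delta+\tfrac12\Delta^\top Q\Delta. \tag{8}
$$

When $\|\Delta\|=\frac14$, the right side is at least $\lambda/32-\|g\|/4>0$. So the minimum of $\hat L$ over this ball is attained in its interior. As $\hat L$ is convex, and strictly convex on the ball, that point is the unique global minimizer.

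At the minimizer the left side of (8) vanishes. The Cauchy–Schwarz inequality then gives $\Delta^\top Q\Delta\le2\,(g^\top Q^{-1}g)^{1/2}(\Delta^\top Q\Delta)^{1/2}$. ∎

Since $M\ge1$, the bound $\|\Delta\|<\frac14$ implies that $\theta=\angle(\hat w,u)$ is acute and that

$$
\tfrac34M\le\|\hat w\|\le\tfrac54M,\qquad \sin\theta=\|\Delta_\perp\|/\|\hat w\|. \tag{9}
$$

**Proof of Theorem 4.6.** When the conclusion of Lemma E.3 holds, Lemma 4.2, (2), (9) and Lemma E.1 give

$$
\mathcal E(\hat w)\le\frac{p_0M}{2k}\sin^2\theta\le\frac{p_0}{kM}\|\Delta_\perp\|^2\le6\,\Delta^\top Q\Delta\le24\,g^\top Q^{-1}g.
$$

Otherwise $\mathcal E(\hat w)\le1$. Because $\mathbb E[gg^\top]=Q/n$, we have $\mathbb E[g^\top Q^{-1}g]=d/n$. Thus $\mathbb E\,\mathcal E(\hat w)\le24d/n+\delta_n$, and the hypothesis on $n$ gives $\delta_n\le1/n$. ∎

## F. Adaptive upper bound

**Proof of Theorem 4.7.** Let $T=n/2$. The conclusion of Lemma E.3 holds for $w_{\rm random}$ except with probability at most $\delta_T\le\mathrm{err}^*/n$. Condition on a first-stage sample for which it holds.

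*The target $Ru$ lies in $\mathcal W$.* By (9), $M/2\le R\le M$. Hence $\theta_{\max}=1/(3R)\le2/(3M)$. Acute angles satisfy $\theta\le2\sin\theta$, so (9) also gives

$$
\angle(w_1,u)\le\frac1{2\|w_{\rm random}\|}=\theta_{\max}.
$$

*Every iterate has norm $R$.* Suppose that $\|w_t\|=R$ but $\|w_{t+1}\|<R$, and let $z=w_t+(6k/t)y_tx_t$. Since the cone is convex, $w_{t+1}+\varepsilon w_t\in\mathcal W$ for small $\varepsilon>0$. Optimality of the projection gives $(z-w_{t+1})\cdot w_t\le0$. Then $R^2=z\cdot w_t\le w_{t+1}\cdot w_t<R^2$, a contradiction.

*Each step moves toward $u$ on average.* Put $v_t=w_t/R$ and $\theta_t=\angle(v_t,u)$, so that $\theta_t\le2\theta_{\max}\le4/(3M)<\pi/2$. Since $x_t$ is a uniform unit vector in $v_t^\perp$,

$$
M|u\cdot x_t|\le M\sin\theta_t\le2,\qquad \mathbb E[(u\cdot x_t)^2\mid v_t]=\frac{\sin^2\theta_t}k.
$$

By (7) and (2),

$$
\mathbb E[y_t\,u\cdot x_t\mid v_t]
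=\mathbb E\big[(u\cdot x_t)\tanh(Mu\cdot x_t/2)\mid v_t\big]
\ge\frac{M\sin^2\theta_t}{3k}\ge\frac M{6k}\|v_t-u\|^2. \tag{10}
$$

*The recursion.* Let $\eta_t=6k/(Rt)$. Projection onto $\mathcal W$ cannot increase the distance to $Ru$, and $x_t\perp v_t$. Therefore

$$
\|v_{t+1}-u\|^2\le\|v_t-u\|^2-2\eta_t\,y_t\,u\cdot x_t+\eta_t^2.
$$

Write $D_t=\mathbb E\|v_t-u\|^2$ and $C=144k^2/M^2$. By (10) and $M/2\le R\le M$,

$$
D_{t+1}\le(1-2/t)D_t+C/t^2.
$$

Multiplying by $t(t-1)$ gives $t(t-1)D_{t+1}\le(t-1)(t-2)D_t+C$. Summing over $t=2,\dots,T$ gives $D_{T+1}\le C/T$.

By Lemmas 4.2 and 4.1, the conditional expected excess error is at most

$$
\frac{p_0M}{4k}\cdot\frac{288k^2}{M^2n}=72\,\frac{p_0}M\cdot\frac kn\le288\,\mathrm{err}^*\frac kn.
$$

Failure of the first stage adds at most $\mathrm{err}^*/n$, and $288k+1\le288d$. ∎
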